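\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Billiard singularities of 2D Riesz space-fractional PDEs\\
on convex polygons, with an application to optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for
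$\kappa_1(-\partial_x^2)^{\alpha/2}+\kappa_2(-\partial_y^2)^{\alpha/2}$, $0<\alpha<2$,
on a convex polygon, with zero exterior values and a source that is smooth and positive on the closed
polygon. We determine the local H\"older exponent of the solution at every interior point.
Each vertex from which a horizontal or vertical line enters the polygon emits a singularity.
It follows a billiard path with horizontal and vertical legs and gains exactly $1+\alpha$ derivatives
at every reflection. Hence the solution is smooth inside only on axis-parallel rectangles and their
triangular halves. On a rectangle with irrational side ratio turned by $45^\circ$, it is $C^\infty$ on
no open subset, and polynomial approximation converges at best algebraically on every subdomain.
The same exponents are obtained for the optimal state, costate and control of a quadratic control
problem with smooth data, under a sign condition and when the control constraints are inactive.
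\end{abstract}

\section{Introduction}\label{s1}

Diffusion with long jumps in preferred directions is commonly modelled by one Riesz derivative for each
coordinate. The resulting partial differential equations (PDEs), and the optimal control problems (OCPs)
that they govern, are usually solved by finite element (FE) or spectral methods. The order of these
methods is decided by the smoothness of the solution, which is more often assumed than proved.

We work with the problem
\begin{equation}\label{ocp}
 \min_{q\in\mathscr K}\ \frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\gamma2\|q\|_{L^2(\Omega)}^2,
 \qquad \mathscr K=\{q\in L^2(\Omega):q_1\le q\le q_2\},
\end{equation}
and above all with its state equation
\begin{equation}\label{state}
 Lu:=-\kappa_1\frac{\partial^\alpha u}{\partial|x|^\alpha}
     -\kappa_2\frac{\partial^\alpha u}{\partial|y|^\alpha}=g+q\ \text{ in }\Omega,
 \qquad u=0\ \text{ in }\R^2\setminus\Omega .
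\end{equation}
Here $\Omega$ is a bounded open convex polygon, $\kappa_1,\kappa_2,\gamma>0$, $q_1<q_2$ are real and
$0<\alpha=2s<2$. The derivative in $x$ is given by
\[
 -\frac{\partial^\alpha u}{\partial|x|^\alpha}=(-\partial_x^2)^su
 =c_\alpha\,\mathrm{p.v.}\!\int_\R\frac{u(x,y)-u(x',y)}{|x-x'|^{1+\alpha}}\,dx',
\]
and the one in $y$ is analogous, so that $L$ has the symbol
$a(\xi,\eta)=\kappa_1|\xi|^\alpha+\kappa_2|\eta|^\alpha$.

Ervin and Roop set up the variational theory for directional fractional derivatives \cite{ER}.
In \cite{Zhu}, Zhu analysed an FE scheme for \eqref{ocp}--\eqref{state} on axis-parallel rectangles with
$1<\alpha<2$, assuming Sobolev regularity of the state, costate and control. Much more is known for the
isotropic operator $(-\Delta)^s$. D'Elia, Glusa and Ot\'arola treated its OCPs \cite{DGO}. Faustmann et
al.\ proved weighted analytic regularity on polygons for analytic sources, and exponential convergence of
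the $hp$ method on meshes refined towards the boundary \cite{F1,F2}. The operator $L$ is different
because its symbol is not smooth on the axes. Ros-Oton and Serra developed H\"older estimates for a class
of operators that contains it \cite{RS}. The work closest to ours is that of Ros-Oton and Valdinoci
\cite{RV}. For smooth sources they proved interior $C^{1+3s-\eps}$ regularity on convex domains. They
also found a nonconvex domain in which a boundary singularity enters along a tangent line, and they
asked whether solutions on convex domains are $C^\infty$ inside. To our knowledge, neither the position
nor the strength of the interior singularities on polygons has been described.

We give a complete description for positive smooth sources. Let a particle leave a vertex $V$
horizontally or vertically into $\Omega$, and let it change to the other axis direction whenever it meets
an oblique side. We prove that, if $Lu=f$ with $f$ smooth and positive on $\overline\Omega$, then the
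local H\"older exponent of $u$ at $z\in\Omega$ is exactly
\begin{equation}\label{law}
 \beta(z)=\min\{\lambda_V+k(1+\alpha):\ z\text{ lies on the $k$th leg of such a path from a vertex }V\},
\end{equation}
where $\min\emptyset=\infty$. The number $\lambda_V\in(\alpha/2,\alpha)$ depends only on $L$ and on the
cone of $\Omega$ at $V$. Since a path can be dense, this elliptic equation with constant coefficients and
constant source can have a solution that is $C^\infty$ on no open subset of a convex domain. This happens
already for a rectangle as in \cite{Zhu}, if its side ratio is irrational and it is turned by $45^\circ$.
The question of \cite{RV} thus has a negative answer on every open subset at once, and the exponential
convergence of \cite{F2} does not carry over to $L$. Under a sign condition on smooth data,
\eqref{law} also holds for the solution of \eqref{ocp} when the constraints are inactive. Active
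constraints are not treated.

The same billiard governs the Dirichlet problem for the vibrating string \cite{BD,John} and internal
waves \cite{DWZ}, where the equations are hyperbolic. Our analysis of a reflection rests on Wiener--Hopf
factorization, as in \cite{Eskin,Grubb}, and one blow-up argument uses slowly varying weights in the
spirit of Patterson \cite{Pat}. The main difficulty is to show that the singularity emitted by a vertex
never vanishes, although the solution near the vertex is not known explicitly. We prove that, if it
vanished, then two derivatives along the sides and one vertical integration would produce a homogeneous
solution whose degree is too low to be possible.

Section \ref{s2} contains the optimality condition and pointwise bounds. Sections \ref{s3} and \ref{s4}
deal with the sides and the vertices. The formula \eqref{law} and its consequences are proved in
Section \ref{s5}, and Section \ref{s6} gives examples.

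\section{Optimality condition and pointwise bounds}\label{s2}

We write $z=(x,y)$, $\zeta=(\xi,\eta)$, $\jp{\cdot}=1+|\cdot|$,
$\hat v(\zeta)=\int e^{-iz\cdot\zeta}v\,dz$ and $d(z)=\operatorname{dist}(z,\R^2\setminus\Omega)$.
The disc of radius $r$ about $0$ is $B_r$, and cutoffs are real and smooth. The local H\"older exponent is
\[
 \reg(v,z)=\sup\{t:\ v\in C^t\text{ in some neighbourhood of }z\}.
\]
Solutions of Dirichlet problems lie in $H^s(\R^2)$, vanish outside $\Omega$ and satisfy the equation in
the sense of distributions. We use freely the comparison principle for $L+\nu$, $\nu\ge0$; see
\cite{Survey}.

\begin{lemma}\label{opt}
For $g,u_d\in L^2(\Omega)$, the problem \eqref{ocp}--\eqref{state} has a unique solution. It satisfies
$q=\max\{q_1,\min\{-p/\gamma,q_2\}\}$, where the costate $p$ solves $Lp=u-u_d$ in $\Omega$.
\end{lemma}

For rectangles this is \cite[Theorem 2.1]{Zhu}. The proof only needs $L^{-1}$ to be bounded and
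self-adjoint on $L^2(\Omega)$. We call the constraints \emph{inactive} if $q=-p/\gamma$ throughout
$\Omega$. In that case, for smooth $g$ and $u_d$, the function $w=u+ip/\sqrt\gamma$ solves
\begin{equation}\label{eq}
 (L+\mu)w=f\ \text{ in }\Omega,\qquad \Re\mu\ge0,\quad f\in C^\infty(\overline\Omega;\mathbb C),
\end{equation}
with $\mu=-i/\sqrt\gamma$ and $f=g-iu_d/\sqrt\gamma$. We therefore study \eqref{eq} for an arbitrary
constant $\mu$ with $\Re\mu\ge0$. It is uniquely solvable by the Lax--Milgram lemma. From now on $w$ is
its solution, $u=\Re w$, and $u_0$ is the solution of $Lu_0=1$. We extend $f$ to a function in
$C_c^\infty(\R^2)$ when convenient.

The following barriers come from classical one-dimensional identities; see \cite{Getoor} for the first
two.

\begin{lemma}\label{barriers}
Let $l$ be a nonconstant affine function. Then $L(R^2-|z|^2)_+^s$ is a positive constant in $B_R$,
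independent of $R$, and $L(l(R-l))_+^s$ is a positive constant in $\{0<l<R\}$. For $-1<m<\alpha$,
\[
 Ll_+^m=\pi^{-1}\Gamma(1+m)\Gamma(\alpha-m)\sin(\pi(s-m))\,a(\nabla l)\,l^{m-\alpha}
 \quad\text{in }\{l>0\}.
\]
\end{lemma}

Say that a bounded function $F\ge0$ vanishing outside $\Omega$ has \emph{type $m$} if
\begin{equation}\label{type}
 F(z_0+t(z-z_0))\le t^mF(z)\quad\text{for all }z_0\in\Omega,\ t\ge1\text{ and a.e. }z .
\end{equation}
Then $(z-z_0)\cdot\nabla F\le mF$ in distributions for every $z_0\in\Omega$. Three points $z_0$
surrounding a given point show that $F$ is locally Lipschitz in $\Omega$. Varying $z_0$ then gives
$d|\nabla F|\le mF$.

\begin{lemma}\label{point}
The function $u_0$ is positive in $\Omega$ and has type $\alpha$, and
$|w|+d|\nabla w|\le Cu_0\le C'd^s$. In particular $w\in C(\R^2)\cap W^{1,1}(\R^2)$.
\end{lemma}

\begin{proof}
Comparison with discs inside $\Omega$ and strips containing $\Omega$ gives $0<u_0\le Cd^s$.
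Let $\mathcal R=(L+\nu)^{-1}$ with $\nu\ge0$, let $F$ have type $m$, and put $v=\mathcal RF\ge0$.
The function $v_t(z)=v(z_0+t(z-z_0))$ vanishes outside a subdomain of $\Omega$, in which
\[
 (L+\nu)v_t\le(L+t^\alpha\nu)v_t\le t^{\alpha+m}F .
\]
By comparison, $\mathcal RF$ has type $m+\alpha$. In particular $u_0$ has type $\alpha$.

By linearity we may assume $f>0$ on $\overline\Omega$, so that $f1_\Omega$ has some type $m$.
With $\eps=1/\max(1+u_0)$ we have $(L+\nu)(1+u_0)\ge(\nu+\eps)(1+u_0)$ in $\Omega$. Together with
$\mathcal R1\le u_0$, this gives $\mathcal R^{k+1}f\le C(\nu+\eps)^{-k}u_0$. Choose $\nu$ so large that
$|\nu-\mu|<\nu+\eps$. Then $w=\sum_{k\ge0}(\nu-\mu)^k\mathcal R^{k+1}f$. Since $\mathcal R^{k+1}f$ has
type $m+(k+1)\alpha$, summation yields both bounds on $w$.
\end{proof}

\section{Reflection at a side}\label{s3}

A \emph{chord} is a nonempty intersection of $\Omega$ with a horizontal or vertical line. A side is
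\emph{oblique} if it is parallel to neither axis. Statements are made for vertical chords, and hold for
horizontal ones after exchanging $x$ and $y$. Put
\[
 X[v](x)=\int v\,dy,\qquad Y[v](y)=\int v\,dx,\qquad
 [v]_A=\sup_\zeta\Big(\frac{\jp\zeta}{\jp\eta}\Big)^A|\hat v(\zeta)| .
\]
If $[v]_A<\infty$, then $X[v]\in C^t$ for $0\le t<A-1$. We say that $F$ is \emph{of class $(A,B)$} if
\[
 |\hat F|\le C_N\big(\jp\xi^{-A}\jp\eta^{-N}+\jp\eta^{-B}\jp\xi^{-N}\big)\quad\text{for every }N .
\]
For $A,B\ge0$, such an $F$ has $[F]_A<\infty$ and lies in $C^t$ for $0\le t<\min\{A,B\}-1$. By Peetre's
inequality, all Fourier bounds used below are preserved under multiplication by a cutoff. They are even
in $\zeta$, so they pass from $w$ to $u$.

\begin{definition}
A number $A\ge0$ is \emph{admissible} for a vertical chord $\ell\subset\{x=x_\ell\}$ if
$[\chi(x)w]_A<\infty$ for some cutoff $\chi$ equal to $1$ near $x_\ell$. The supremum of the admissible
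numbers is denoted by $\iota(\ell)$.
\end{definition}

By Lemma \ref{point}, $|\hat w|\le C\jp\zeta^{-1}$, so $A=1$ is always admissible.

We first record how distant values act. Let $\chi,\tilde\chi\in C_c^\infty(\R^2)$ with $\tilde\chi=1$
near $\supp\chi$, and let $v\in L^2$ have compact support. Then
$-\chi L((1-\tilde\chi)v)=\Phi_{\rm v}+\Phi_{\rm h}$, where
\begin{equation}\label{tail}
 \Phi_{\rm v}(x,y)=c_\alpha\kappa_2\,\chi(x,y)\int\frac{1-\tilde\chi(x,y')}{|y-y'|^{1+\alpha}}\,v(x,y')\,dy'
\end{equation}
and $\Phi_{\rm h}$ is its horizontal analogue. We can write $\Phi_{\rm v}=\int k(x,y,y')v(x,y')\,dy'$ with
$k\in C_c^\infty(\R^3)$, so
$\hat\Phi_{\rm v}(\zeta)=(2\pi)^{-2}\int\hat k(\xi-\xi',\eta,-\eta')\hat v(\zeta')\,d\zeta'$. Hence
\begin{equation}\label{tailest}
 |\hat v|\le C\jp\xi^{-A}\jp\eta^m\text{ for some }m\quad\Longrightarrow\quad
 |\hat\Phi_{\rm v}|\le C_N\jp\xi^{-A}\jp\eta^{-N}\text{ for all }N .
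\end{equation}
Note that $\Phi_{\rm v}$ involves $v$ only on vertical lines that meet $\supp\chi$.
Throughout, $\delta=\min\{1,\alpha\}$.

\begin{lemma}\label{local}
Let $\HH$ be $\R^2$ or a half-plane $\{y>bx\}$, let $O$ be open and $A,B\ge0$. Let $v\in L^2$ have compact
support in $\overline\HH$, with $v\in H^s(\R^2)$ in the half-plane case, and suppose that
\begin{equation}\label{hyp}
 |\hat v|\le C\min\{\jp\zeta^{-1},\ \jp\xi^{-A}\jp\eta^m,\ \jp\eta^{-B}\jp\xi^m\}
\end{equation}
for some $m$. Assume $(L+\mu)v=F$ in $O\cap\HH$, with $F\in L^2$ of class $(A,B)$. Let
$\chi\in C_c^\infty(O)$.
\begin{enumerate}
\item[(i)] If $\HH=\R^2$, then $\chi v$ is of class $(A+\alpha,B+\alpha)$.
\item[(ii)] If $\HH=\{y>bx\}$ and $\tau=\xi+b\eta$, then for every $\eps>0$
\begin{equation}\label{W}
 |\widehat{\chi v}|\le C\jp\tau^{\eps-\alpha}W,\qquad W=\jp\tau^{-A}\jp\eta^{-1}+\jp\tau^{-B}\jp\xi^{-1}.
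\end{equation}
Consequently $[\chi v]_{A'}<\infty$ for $A'<\min\{A,B+1\}+\alpha$. If $b=0$, this holds for all
$A'<A+\alpha$.
\end{enumerate}
The bounds depend on $v,F,\mu$ only through the constants in \eqref{hyp} and in the class of $F$, and
through bounds for $\supp v$ and $|\mu|$.
\end{lemma}

\begin{proof}
Take $\tilde\chi\in C_c^\infty(O)$ equal to $1$ near $\supp\chi$. In $\HH$ we have $L(\chi v)=G$, where
\begin{equation}\label{G}
 G=(\chi F+\Phi_{\rm v}+\Phi_{\rm h})+E,\qquad E=[L,\chi](\tilde\chi v)-\mu\chi v .
\end{equation}
The first group is of class $(A,B)$ by \eqref{tailest}. Since
$|a(\zeta)-a(\zeta')|\le C\jp{\zeta-\zeta'}^2\jp\zeta^{\alpha-\delta}$, each of our bounds
$|\widehat{\tilde\chi v}|\le W'$ implies $|\hat E|\le C\jp\zeta^{\alpha-\delta}W'$.

(i) Here $\widehat{\chi v}=\hat G/a$ for $|\zeta|\ge1$. If $\widehat{\tilde\chi v}$ obeys the asserted
bound up to an extra term $C\jp\zeta^{-j}$, then $\widehat{\chi v}$ obeys it up to
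$C\jp\zeta^{-j-\delta}$. We start from $j=1$ and use nested cutoffs. For each $N$, finitely many steps
absorb the extra term.

(ii) For $|\tau|\le1$, \eqref{W} follows from \eqref{hyp}, so let $|\tau|\ge1$. We use the coordinates
$(\tau,\eta)$, which are dual to $(x,y-bx)$. For $\tau=\pm1$, the function $\log(a/(1+\eta^2)^s)$ is
bounded and locally $C^{\delta/2}$ in $\eta$. Its harmonic conjugate is locally $C^{\delta/2}$ by
Privalov's theorem. Exponentiating and extending by homogeneity, we get $a=a_+\overline{a_+}$ with the
following properties: $a_+$ is positively homogeneous of degree $s$; $a_+(\pm1,\cdot)$ is locally
$C^{\delta/2}$; and $a_+/(|\tau|+i\eta)^s$ and its reciprocal are bounded and analytic in
$\operatorname{Im}\eta<0$.

We have $G\in L^2$. The function $\chi v$ is supported in $y\ge bx$, and $L(\chi v)-G$ in $y\le bx$.
So, for a.e.\ $\tau$, the function $a_+\widehat{\chi v}$ is in the Hardy space of the lower half-plane and
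$a_+\widehat{\chi v}-\hat G/\overline{a_+}$ is in that of the upper one. Therefore
\[
 a_+\widehat{\chi v}=\Pi(\hat G/\overline{a_+}),\qquad
 \Pi\varphi(\eta)=\frac12\varphi(\eta)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{\varphi(\eta')}{\eta-\eta'}\,d\eta' .
\]
Choose $\vartheta\in C_c^\infty(\R)$ with $\vartheta(0)=1$ and $\vartheta(y-bx)=1$ on $\supp\chi$. With
convolution in $\eta$ at fixed $\tau$,
\begin{equation}\label{S}
 \widehat{\chi v}=SG:=(2\pi)^{-1}\hat\vartheta*\big(a_+^{-1}\Pi(\hat G/\overline{a_+})\big).
\end{equation}
Let $W'$ be a finite sum of terms $\jp\tau^k\jp\eta^{-1}$ and $\jp\tau^k\jp\xi^{-1}$, and let
$0\le\sigma<s$. We claim that
\begin{equation}\label{Sest}
 |\hat G|\le\jp\zeta^\sigma W'\quad\Longrightarrow\quad|SG|\le C\jp\tau^{\sigma-\alpha+2\eps}W'
\end{equation}
for small $\eps>0$. Let $\varphi^*(\eta)$ be the $L^2$ norm of $\varphi$ on $(\eta-1,\eta+1)$. The $L^2$
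boundedness of $\Pi$ and the size of its kernel give
$(\Pi\varphi)^*\le C\jp\cdot^{-1}*\varphi^*$. As $|a_+|\asymp\jp\zeta^s$, we have
$|\hat G/\overline{a_+}|\le C\jp\tau^{\sigma-s+\eps}\jp\eta^{-\eps}W'$. Moreover,
\[
 \int\frac{d\eta'}{\jp{\eta-\eta'}\jp{\eta'-\eta_0}}\le C\,\frac{\log(2+|\eta-\eta_0|)}{\jp{\eta-\eta_0}},
 \qquad \int\frac{d\eta'}{\jp{\eta-\eta'}\jp{\eta'}^\eps}\le C .
\]
We use the first inequality with $\eta_0=0$ or $\eta_0=\tau/b$. The second one handles $\jp\xi^{-1}$ when
$b=0$, in which case $\xi=\tau$. It follows that
$(\Pi(\hat G/\overline{a_+}))^*\le C\jp\tau^{\sigma-s+\eps}\jp\zeta^\eps W'$. Dividing by $a_+$ and
convolving with $\hat\vartheta$ proves \eqref{Sest}.

The transform of a function of class $(A,B)$ is bounded by $CW$. If $b=0$, this remains true with any
number in place of $B$ in $W$. Suppose that $\widehat{\tilde\chi v}$ obeys \eqref{W} up to an extra term
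$C\jp\tau^{-j}\jp\eta^{-1}$, as it does for $j=0$. Apply \eqref{Sest} to the two parts of \eqref{G}, with
$\sigma=0$ and $\sigma=\alpha-\delta<s$. We obtain the same bound for $\widehat{\chi v}$ with
$j+\delta/2$ in place of $j$, and finitely many steps give \eqref{W}. The bounds on $[\chi v]_{A'}$ follow
because $\jp\tau^{-1}$ and $\jp\xi^{-1}$ are at most $C\jp\eta/\jp\zeta$.
\end{proof}

Lemma \ref{local} applies to $w$ near any point of a closed vertical chord $\bar\ell$ other than a vertex,
after a translation and possibly the reflection $y\mapsto-y$. Indeed, take $v=\chi'w$, where $\chi'$ has
small support and equals $1$ near the point. Take for $F$ a cutoff of $f-L((1-\chi')w)$. By
\eqref{tailest}, we may use any $A$ admissible for $\ell$. We may use $B=1$, or any $B$ admissible for a
horizontal chord whose closure contains the point.

The next lemma isolates the reflected wave.

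\begin{lemma}\label{refl}
Let $P=0$ lie inside an oblique side, with $\Omega=\{y>bx\}$ near $P$. Let $\ell$ and $\ell'$ be the
vertical and horizontal chords ending at $P$. Suppose that $B\ge0$ is admissible for $\ell'$ and
$B+1+\alpha$ is admissible for $\ell$. There are constants $R_\pm\ne0$ with the following property. For
each cutoff $\chi$ supported close enough to $P$, there is a smooth $\psi$ vanishing near $P$ such that
$\Theta(x)=Y[\psi u](bx)$ satisfies
\begin{equation}\label{reflection}
 \widehat{X[\chi u]}(\tau)=R_\pm|\tau|^{-1-\alpha}\hat\Theta(\tau)+O\big(|\tau|^{-B-1-\alpha-\delta/4}\big),
 \qquad\tau\to\pm\infty .
\end{equation}
If $\chi$ vanishes on the side, then $\psi=0$. If $\chi(P)\ne0$, then $\psi\ne0$ at the other end of
$\ell'$.
\end{lemma}

\begin{proof}
Take $\tilde\chi$ with small support, equal to $1$ near $\{P\}\cup\supp\chi$. In the half-plane,
\[
 L(\chi u)=\chi\Re f+\Phi_{\rm v}+\Phi_{\rm h}+E,\qquad E=[L,\chi](\tilde\chi u)-\chi\Re(\mu w),
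\]
where $\Phi_{\rm v},\Phi_{\rm h}$ are formed with $u$. The left side of \eqref{reflection} is \eqref{S} at
$\eta=0$. Apply \eqref{W} with $A=B+1+\alpha$, and then \eqref{Sest}. This shows that $\chi\Re f$,
$\Phi_{\rm v}$ and $E$ contribute $O(|\tau|^{-B-1-\alpha-\delta/2})$.

Consider $S\Phi_{\rm h}$ at $\eta=0$. Both $\hat\vartheta(\eta)$ and the dependence of $\hat\Phi_{\rm h}$
on $\xi'=\tau-b\eta'$ decay rapidly. Up to an error $O(|\tau|^{-N})$, we may thus restrict the integrals
to $|\eta|\le|\tau|^{1/2}$ and $|\tau-b\eta'|\le|\tau|^{1/2}$. There, homogeneity and H\"older continuity
of $a_+$ give
\[
 \frac1{i(\eta-\eta')\,a_+(\tau,\eta)\overline{a_+(\tau,\eta')}}
 =\frac{ib}{\tau\,a_+(\tau,0)\overline{a_+(\tau,\tau/b)}}\,\big(1+O(|\tau|^{-\delta/4})\big).
\]
The leading factor is $R_\pm|\tau|^{-1-\alpha}$ with $R_\pm\ne0$. We have
$\int\hat\vartheta=2\pi$. At fixed $\tau$ we also have $\int|\hat\Phi_{\rm h}|\,d\eta'\le C\jp\tau^{-B}$ and
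$\int\hat\Phi_{\rm h}\,d\eta'=2\pi\hat\Theta(\tau)$, where $\Theta(x)=\Phi_{\rm h}(x,bx)$. This proves
\eqref{reflection} with
\[
 \psi(x',y)=c_\alpha\kappa_1\,\chi(y/b,y)\,\frac{1-\tilde\chi(x',y)}{|y/b-x'|^{1+\alpha}} ,
\]
which has the stated properties.
\end{proof}

\section{Emission at a vertex}\label{s4}

In this section a vertex $V$ is an end of a vertical chord $\ell$. We may assume that $V=0$ and that near
$0$ the polygon coincides with the cone
\[
 \CC=\{y>\max(b_-x,b_+x)\},\qquad b_-<b_+ .
\]
From now until the end of the section, $d$ is the distance to $\R^2\setminus\CC$. Define
\begin{equation}\label{lambda}
 M(r)=\sup_{B_r}u_0,\qquad\lambda=\lambda_V=\sup\{m:\ M(r)=O(r^m)\text{ as }r\to0\}.
\end{equation}
If two polygons have the same cone at $0$, each lies in a dilate of the other. By comparison and scaling,
$\lambda$ therefore depends only on $\CC$ and $L$. The radius $r_0>0$ below is small and may be decreased
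finitely many times.

\begin{lemma}\label{growth}
There is $\theta\in(0,\alpha)$ such that $M(\rho)\le C(\rho/r)^{\alpha-\theta}M(r)$ for $0<r\le\rho$.
In particular $s\le\lambda<\alpha$. For $r\le r_0$ we have $M(r)\le Cu_0(0,r)$, and
$u_0\le CM(r)(d/r)^s$ in $B_r$.
\end{lemma}

\begin{proof}
Fix $z_0\in\ell$. For $z\in\Omega\cap B_r$, put $z'=(z+rz_0)/(1+r)$. Then $z'/r$ stays in a compact subset
of $\CC$, and \eqref{type} gives $u_0(z)\le(1+r)^\alpha u_0(z')$. Since $d|\nabla\log u_0|\le\alpha$ near
$0$, we obtain
\begin{equation}\label{harnack}
 M(r)\le C_K\min_{rK}u_0\quad\text{for every compact }K\subset\CC\text{ and small }r .
\end{equation}
Let $T(r)=\int_r^\infty M(\rho)\rho^{-1-\alpha}d\rho$. Take a cutoff $0\le\chi\le1$ equal to $1$ on
$B_{2r}$ and supported in $B_{3r}$. On a disc of radius $cr$ about $(0,r)$, \eqref{tail} and
\eqref{harnack} give
\[
 L(\chi u_0)\ge1+c\int_{3r}^{r_0}M(\rho)\rho^{-1-\alpha}d\rho\ge c'\,T(3r).
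\]
The disc barrier yields $M(3r)\ge u_0(0,r)\ge cr^\alpha T(3r)$. Thus $M(r)\ge\theta r^\alpha T(r)$ for
small $r$, and then for all $r$ after decreasing $\theta$. This says $-rT'\ge\theta T$, so
$T(\rho)\le(r/\rho)^\theta T(r)$ for $\rho\ge r$. Since $M(\rho)\le\alpha\rho^\alpha T(\rho)$, the first
assertion follows. It implies $M(r)\ge cr^{\alpha-\theta}$ for $r\le1$, while $M(r)\le Cr^s$ by
Lemma \ref{point}.

Finally, $v=u_0(r\cdot)/M(r)$ satisfies $v\le C\jp z^{\alpha-\theta}$, and $Lv\le C$ in $\CC\cap B_2$.
Let $\varphi\ge0$ be smooth, zero on $B_1$, and a large multiple of $|z|^{\alpha-\theta}$ outside $B_2$.
Let $l$ be the signed distance to the line of either side. For large $C'$, comparison gives
$v\le\varphi+C'(l(3-l))_+^s$, which proves the last assertion.
\end{proof}

Put $w_r=w(r\cdot)/M(r)$. By Lemmas \ref{point} and \ref{growth}, for each $R$ and small $r$,
\begin{equation}\label{scaled}
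 |w_r|\le C\jp z^{\alpha-\theta}\ \text{ in }\R^2,\qquad
 |w_r|+d|\nabla w_r|\le C_Rd^s\ \text{ in }B_R,\qquad r^\alpha/M(r)\le Cr^\theta .
\end{equation}
In particular $w_r$ is bounded in $W^{1,1}(B_R)$. Fix $\chi_0\in C_c^\infty(B_2)$ equal to $1$ on $B_1$,
and let $\phi=\chi_0-\chi_0(2\cdot)$. We need two scaling facts. The first is immediate:
\begin{equation}\label{shrink}
 [v(\cdot/r)]_A\le r^{2-A}[v]_A\qquad(0<r\le1).
\end{equation}
For the second, note that
$\int\jp{\xi-\xi'}^{-N}R\jp{R\xi'}^{-A}d\xi'\le C\jp\xi^{-A}\log R$ when $A\ge1$, $R\ge2$ and $N$ is
large. Using this in both variables, we find for a fixed $\chi\in C_c^\infty$ and $A\ge1$ that
\begin{equation}\label{zoom}
 F\text{ of class }(A,1)\quad\Longrightarrow\quad
 \chi F(\cdot/R)\text{ of class }(A,1)\text{, with constants }O(\log^2R).
\end{equation}

\begin{lemma}\label{vertex}
Let $A\in[1,2)$ be admissible for $\ell$, and let $0\le A'<A+\alpha$. Then $[\phi w_r]_{A'}$ is bounded as
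$r\to0$. If $\psi$ is a cutoff supported close enough to $0$, then $[\psi w]_{A'}<\infty$ provided that
$A'<2+\lambda$ or $\psi(0)=0$.
\end{lemma}

\begin{proof}
Suppose that $[\phi w_r]_{A_0}\le C$ for $r\le r_0$, with some $A_0\in[1,A]$. This holds for $A_0=1$ by
\eqref{scaled}. We prove the same for every exponent below $A_0+\alpha$, and iteration then gives the
first assertion. We use the dyadic pieces
\[
 \phi(2^{-j}\cdot)\,w_r=\frac{M(2^jr)}{M(r)}\,(\phi w_{2^jr})(2^{-j}\cdot).
\]
Their sum over $j\le2$ is $v=\chi_0(\cdot/4)w_r$. By \eqref{shrink},
$[v]_{A_0}\le C\sum_{j\le2}2^{j(2-A_0)}\le C$. Hence $v$ satisfies \eqref{hyp} with exponents $(A_0,1)$,
uniformly in $r$. In $\CC\cap B_3$,
\[
 (L+\mu r^\alpha)v=r^\alpha f(r\cdot)/M(r)-L(w_r-v).
\]
After multiplication by a cutoff in $C_c^\infty(B_3)$, the right side is uniformly of class $(A_0,1)$.
Indeed, by \eqref{tailest} and \eqref{zoom}, a piece with $j\ge3$ and $2^jr\le r_0$ contributes constants
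of size
\[
 Cj^22^{-j\alpha}M(2^jr)/M(r)\le Cj^22^{-j\theta},
\]
which are summable. The remaining part of $w$ is $(1-\chi_0(\cdot/\rho))w$ with
$\rho\in(r_0/2,r_0]$. Since $A_0$ is admissible, this part and $f$ contribute constants of size
$Cr^\alpha M(r)^{-1}\log^2r\le C$.

Now apply Lemma \ref{local} near each point of $\overline\CC\cap\supp\phi$. Neither side of $\CC$ is
vertical, and $A_0<2=B+1$. So we obtain every exponent below $A_0+\alpha$, as claimed.

Decomposing $\psi w$ dyadically and using \eqref{shrink}, we get
$[\psi w]_{A'}\le C\sum_{j\ge0}2^{-j(2-A')}M(2^{-j})$. This is finite if $A'<2+\lambda$. If $\psi(0)=0$,
each term has an additional factor $2^{-j}$, and $A'<2+\alpha<3+\lambda$.
\end{proof}

To show that the exponent $2+\lambda$ cannot be improved, we use a Liouville property.

\begin{lemma}\label{liouville}
Let $s-1\le m\le s$. Let $Z$ be a real function, homogeneous of degree $m$, with $|Z|\le C|z|^m$. Suppose
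that $Z$ vanishes outside $\CC$, tends to $0$ at $\partial\CC\setminus\{0\}$, and satisfies $LZ=0$ in
$\mathcal D'(\CC)$. Then $Z=0$.
\end{lemma}

\begin{proof}
The function $l=y-\frac12(b_-+b_+)x$ is positive on $\overline\CC\setminus\{0\}$, and $Ll_+^m\ge0$ in $\CC$
by Lemma \ref{barriers}. Through each point of $\CC$ passes a horizontal or vertical line that meets
$\{l>0\}\setminus\overline\CC$. Hence $L(l^m1_\CC)$ has a positive lower bound on compact subsets of $\CC$.

Suppose that $K=\operatorname{ess\,sup}_\CC Z/l^m>0$, and put $G=Kl^m1_\CC-Z\ge0$. Mollifying $G$ and
comparing with the disc barrier, we see that $G$ has a positive lower bound on compact subsets of $\CC$.
By homogeneity, $Z/l^m\le K-c$ on each closed subcone of $\CC\cup\{0\}$. In directions close to the sides,
$Z/l^m\le K/2$. This contradicts the definition of $K$. So $Z\le0$, and likewise $-Z\le0$.
\end{proof}

\begin{lemma}\label{emit}
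Assume that $\iota(\ell)\ge2$ and that $u\ge cu_0$ near $0$ with $c>0$. Let $\chi$ be a cutoff with small
support, equal to $1$ near $0$. Then $\reg(X[\chi u],0)\le1+\lambda$.
\end{lemma}

\begin{proof}
Write $\tilde u=\chi u$ and fix $A\in(2+\lambda,2+\alpha)$. By Lemma \ref{vertex}, we may assume that
$[\phi\,\tilde u(r\cdot)]_A\le CM(r)$ for $r\le r_0$, and that $\phi\,\tilde u(r\cdot)=0$ for $r>r_0$.

\emph{Step 1: a homogeneous limit.} By \eqref{lambda} there are $r_n\le e^{-n^2}$ with
$M(r_n)\ge r_n^{\lambda+1/(2n)}$. For large $n$ set
\[
 k_n(r)=r^{-1-\lambda}\min\Big\{\frac r{r_n},\frac{r_n}r\Big\}^{1/n},\qquad
 I_n=\int_0^{r_0}k_nM\,dr,\qquad h_n(z)=\frac1{I_n}\int_0^{r_0}k_n(r)\tilde u(rz)\,dr .
\]
The integral $I_n$ is finite by \eqref{lambda}, and integration over $[r_n,2r_n]$ gives
$I_n\ge cr_n^{1/(2n)}$. Therefore
\begin{equation}\label{conc}
 \frac1{I_n}\int_0^{r_0}k_n(r)r^{\lambda+\eps}dr=O(r_n^{1/(2n)})\to0\quad\text{for each }\eps>0 .
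\end{equation}
Thus $h_n$ is an average of the functions $\tilde u(r\cdot)/M(r)$ against probability measures that
concentrate at $r=0$. By \eqref{scaled}, a subsequence converges locally uniformly to a function $h$ with
\begin{equation}\label{h}
 h=0\ \text{ outside }\CC,\qquad Lh=0\ \text{ in }\CC,\qquad|h|+d|\nabla h|\le C_Rd^s\ \text{ in }B_R .
\end{equation}
Also $[\phi h]_A<\infty$, and $h(0,1)>0$ by Lemma \ref{growth}. For fixed $t>0$, the ratio
$k_n(r/t)/k_n(r)$ tends uniformly to $t^{1+\lambda}$. A change of variable and \eqref{conc} show that $h$
is homogeneous of degree $\lambda$.

\emph{Step 2: a cancellation.} Assume from now on that $X[\tilde u]\in C^{1+\lambda+\eps}$ near $0$ for
some $\eps>0$. Let $\hat\varphi\in C_c^\infty(\R\setminus\{0\})$. All moments of $\varphi$ vanish, so
\[
 \int X[\tilde u(r\cdot)]\,\varphi\,dx=r^{-1}\int X[\tilde u](rx)\varphi(x)\,dx=O(r^{\lambda+\eps}).
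\]
Insert $1=\chi_0+\sum_{j\ge1}\phi(2^{-j}\cdot)$ on the left and integrate against $k_n\,dr/I_n$. The right
side tends to $0$ by \eqref{conc}. The $j$th term on the left is at most
\[
 C2^{j(2-A)}I_n^{-1}\int_0^{2^{-j}r_0}k_n(r)M(2^jr)\,dr\le C2^{j(2-A+\lambda+1/n)} .
\]
So we may pass to the limit term by term. With $\Lambda=X[\chi_0h]$, the result is
\begin{equation}\label{cancel}
 \hat\Lambda(\xi)=-\sum_{j\ge1}2^{j(2+\lambda)}\,\widehat{\phi h}(2^j\xi,0),\qquad\xi\ne0 .
\end{equation}

\emph{Step 3: improved regularity.} Let $A$ be any number in $(2+\lambda,3+\lambda)$ with
$[\phi h]_A<\infty$. By \eqref{cancel}, $|\hat\Lambda|\le C\jp\xi^{-A}$. By \eqref{shrink} and homogeneity,
$[y\chi_0h]_A\le C\sum_{j\ge0}2^{-j(3+\lambda-A)}<\infty$. Integrating $\partial_\eta\widehat{\chi_0h}$
from $\eta=0$, we get
\[
 |\widehat{\chi_0h}|\le C\jp\xi^{-A}\jp\eta^{A+1}.
\]
Hence $v=\chi_0(\cdot/4)h$ satisfies \eqref{hyp} with exponents $(A,1)$. As in Lemma \ref{vertex}, the
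outer pieces of $h$ give a source of class $(A,1)$, because $\sum j^22^{j(\lambda-\alpha)}<\infty$.
By Lemma \ref{local}(i) and homogeneity, $h$ is locally of class $(A+\alpha,1+\alpha)$ in $\CC$.

If $\psi\in C_c^\infty(\{x\ne0\})$, Euler's identity $xh_x=\lambda h-yh_y$ gives
$\partial_x(\psi h)=\psi_1h+\partial_y(\psi_2h)$ with $\psi_1,\psi_2$ of the same kind. By iteration,
$[\psi h]_N<\infty$ for all $N$. A partition of unity now gives $[\phi h]_{A+\alpha}<\infty$.

After finitely many repetitions we may take $\max\{3,2+\lambda\}<A<3+\lambda$. Fix $\sigma$ with
\[
 (\lambda-1)_+<\sigma<\min\{A-3,1\},
\]
and note that $\sigma<\alpha$. Then $\Lambda\in C^{2+\sigma}$, and $h$ is $C^{2+\sigma}$ in $x$, locally
uniformly in $\CC$.

\emph{Step 4: a function of degree $\lambda-1$.} Let $\partial_\pm=\partial_x+b_\pm\partial_y$ be the
derivatives along the sides, and define
\[
 U(x,y)=\int_{-\infty}^yh(x,y')\,dy',\qquad
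 Z=\partial_+\partial_-U=U_{xx}+(b_++b_-)h_x+b_+b_-h_y .
\]
Both are supported in $\overline\CC$, and they are homogeneous of degrees $\lambda+1$ and $\lambda-1$.
Near $(0,\frac12)$ we have $U=\Lambda(x)-\int_y^\infty\chi_0h\,dy'$. So $U_{xx}$ is bounded and $C^\sigma$
in $x$ there, and $Z$ is bounded there.

For $x>0$ put $t=y-b_+x$. Then $Z=\partial_+^2U-(b_+-b_-)\partial_+h$, and Euler's identity gives
\[
 x\partial_+h=\lambda h-th_y,\qquad x\partial_+U=(\lambda+1)U-th,\qquad
 x\partial_+^2U=\lambda\partial_+U-t\partial_+h .
\]
Since $t\asymp d$ in $\CC\cap\{x>0\}$, \eqref{h} shows that $Z$ is a locally bounded function on $\{x>0\}$
which tends to $0$ on the side $t=0$. The case $x<0$ is symmetric. A homogeneous distribution of degree
greater than $-2$ has no part supported at $0$. Thus $Z$ is a function with $|Z|\le C|z|^{\lambda-1}$.

\emph{Step 5: the contradiction.} We have $\partial_yZ=\partial_+\partial_-h$, so $\partial_yLZ=0$ in
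$\CC$. The integrations by parts are justified because $\lambda<\alpha$, while $L$ of a test function is
supported in two strips and is $O(|z|^{-1-\alpha})$ with all its derivatives. Hence $LZ=k(x)$ in $\CC$,
where $k\in\mathcal D'(\R)$ is homogeneous of degree $\lambda-1-\alpha$.

Let $\vartheta(y)$ be a cutoff supported near $\frac12$ with integral $1$, and let
$Z_\vartheta=X[\vartheta Z]$. Steps 3 and 4, with an integration by parts in the term $h_y$, give
$|Z_\vartheta(x)-Z_\vartheta(0)|\le C|x|^\sigma$ near $0$. The bound on $Z$ extends this to all $x$.
Test $LZ=k$ with $\varphi(x/r)\vartheta(y)$, where $\varphi\in C_c^\infty(\R)$ and $r$ is small. The
function $\varphi_\alpha=(-\partial^2)^s\varphi$ has integral zero and is $O(\jp x^{-1-\alpha})$, so
\[
 r^{\lambda-\alpha}\langle k,\varphi\rangle
 =\kappa_1r^{-\alpha}\int\big(Z_\vartheta(x)-Z_\vartheta(0)\big)\varphi_\alpha(x/r)\,dx+O(r)
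 =O(r^{1+\sigma-\alpha}+r).
\]
Since $\lambda<1+\sigma$ and $\lambda<\alpha$, letting $r\to0$ gives $k=0$.

As $s-1\le\lambda-1<s$, Lemma \ref{liouville} yields $Z=0$. Thus $\partial_+\partial_-U=0$ in $\R^2$.
Every line parallel to a side contains a half-line outside $\overline\CC$, so $\partial_-U=0$ and then
$U=0$. This contradicts $h(0,1)>0$.
\end{proof}

\begin{remark}
The construction of $h$ and \eqref{h} in Step 1 do not use $\iota(\ell)\ge2$. Applied to $u_0$, they show
that $\lambda_V$ is the degree of a nonzero nonnegative homogeneous solution in the cone. Lemma
\ref{liouville} then gives $\lambda_V>s$.
\end{remark}

\section{Exact regularity}\label{s5}

Let $\ell$ be a chord with ends $P$ and $Q$. Move along $\ell$ towards $P$. On reaching an inner point of
an oblique side, continue along the other chord that ends there. On reaching any other boundary point,
stop. If the motion stops at a vertex $V$ at the end of its $k$th chord, counting $\ell$ as the first, put
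$\beta(\ell,P)=\lambda_V+k(1+\alpha)$. In all other cases put $\beta(\ell,P)=\infty$. Let
$\beta(\ell)=\min\{\beta(\ell,P),\beta(\ell,Q)\}$. The number $\beta(z)$ in \eqref{law} is the smaller of
the values $\beta(\ell)$ for the two chords through $z$.

If $P$ is inside an oblique side and the other chord $\ell'$ at $P$ has the second end $P'$, then
\begin{equation}\label{rec}
 \beta(\ell,P)=\beta(\ell',P')+1+\alpha,\qquad\beta(\ell',P)=\beta(\ell,Q)+1+\alpha .
\end{equation}
In particular $\beta(\ell)\le\beta(\ell')+1+\alpha$. We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$ be a bounded convex polygon, $0<\alpha<2$, $\Re\mu\ge0$ and
$f\in C^\infty(\overline\Omega;\mathbb C)$. Let $w$ solve \eqref{eq}, and let $u=\Re w$.
\begin{enumerate}
\item[(i)] We have $\reg(w,z)\ge\beta(z)$ for every $z\in\Omega$.
\item[(ii)] If $u\ge cu_0$ near the vertices for some $c>0$, then $\reg(u,z)=\beta(z)$ for every
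$z\in\Omega$. This applies in particular when $\mu=0$ and $f>0$ on $\overline\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\ell$ have the ends $P$ and $Q$. Put $e_P=2+\lambda_P$ if $P$ is a vertex. Put
$e_P=\iota(\ell')+1+\alpha$ if $P$ is inside an oblique side and $\ell'$ is the other chord at $P$. Put
$e_P=\infty$ if $P$ is inside a side perpendicular to $\ell$. Apply Lemmas \ref{local} and \ref{vertex}
along $\bar\ell$, recalling that $2+\lambda_V<2+\alpha$. A partition of unity gives
\[
 \iota(\ell)\ge\min\{\iota(\ell)+\alpha,e_P,e_Q\},\qquad\text{hence}\qquad\iota(\ell)\ge\min\{e_P,e_Q\}.
\]
Starting from $\iota\ge1$ and using \eqref{rec}, induction on $n$ shows that
$\iota(\ell)\ge\min\{\beta(\ell)+1-\alpha,n\}$ for all chords. Therefore
\begin{equation}\label{index}
 \iota(\ell)\ge\beta(\ell)+1-\alpha>2 .
\end{equation}
By Lemma \ref{local}(i), $w$ is of class $(A,A)$ near $z$ for each $A<\beta(z)+1$. This proves (i).

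(ii) The last sentence of (ii) follows by comparison. Fix a chord $\ell$, say vertical, with
$\beta=\beta(\ell)<\infty$. Name its ends so that $\beta(\ell,P)=\beta$. Call a function of $x$
\emph{negligible} for $\ell$ if it is $C^t$ near $x_\ell$ for some $t>\beta-\alpha$.

\emph{Step 1: negligible contributions.} Let $\psi$ be a cutoff supported close to a point
$z_0\in\bar\ell$. We claim that $X[\psi u]$ is negligible in each of the following cases:
\begin{enumerate}
\item[(a)] $z_0\in\ell$, or $z_0$ is inside a horizontal side;
\item[(b)] $z_0$ is a vertex and $\psi(z_0)=0$;
\item[(c)] $z_0$ is inside an oblique side and $\psi$ vanishes on that side.
\end{enumerate}
In case (a), Lemma \ref{local} and \eqref{index} give $[\psi u]_A<\infty$ with $A$ close to $\beta+1$.
In case (b), we have $\beta+1-\alpha\le2+\lambda_{z_0}<2+\alpha$, and Lemma \ref{vertex} applies.
At an end inside an oblique side, take $B=\beta-2\alpha-\eps$ with $\eps<\delta/4$ small. This is positive
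because $\beta\ge s+1+\alpha$. By \eqref{rec} and \eqref{index}, the hypotheses of Lemma \ref{refl} hold.
The remainder in \eqref{reflection} is then the transform of a negligible function, which proves (c).

\emph{Step 2: the end $P$ is not negligible.} We claim that $X[\psi u]$ is not negligible if $\psi$ is
smooth, vanishes near $Q$ and has $\psi(P)\ne0$. By (a), we may assume that $\psi$ is supported close to
$P$. We use induction on the number $k$ in the definition of $\beta(\ell,P)$, for vertical and horizontal
chords together.

If $k=1$, then $P$ is a vertex and $\beta-\alpha=1+\lambda_P$. The claim follows from (b) and
Lemma \ref{emit}.

If $k>1$, then \eqref{rec} gives $\beta(\ell')=\beta(\ell',P')=\beta-1-\alpha$. Suppose that $X[\psi u]$ is
negligible, and apply Lemma \ref{refl} with $B$ as in Step 1. The multiplier
$R_\pm^{-1}|\tau|^{1+\alpha}$, made smooth near $\tau=0$, is a pseudodifferential operator of order
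$1+\alpha$. It is pseudolocal and lowers local H\"older exponents by at most $1+\alpha$. So
\eqref{reflection} shows that $\Theta$ is $C^t$ near $x_\ell$ for some $t>\beta(\ell')-\alpha$. Up to an
affine change of variable, $\Theta$ equals $Y[\psi'u]$, where $\psi'$ vanishes near $P$ and
$\psi'(P')\ne0$. This contradicts the induction hypothesis for $\ell'$.

\emph{Step 3: every point of $\ell$ is singular.} By (i), it remains to consider $z\in\ell$ with
$\beta(z)=\beta$ and to exclude $\reg(u,z)>\beta$. Suppose that this inequality holds, and let
$\tilde\chi$ be a cutoff with small support, equal to $1$ near $z$. Both $L(\tilde\chi u)$ and
$Lu=\Re(f-\mu w)$ are then $C^t$ near $z$ for some $t>\beta-\alpha$. Hence so is $L((1-\tilde\chi)u)$.
Multiply it by a cutoff $\chi$ supported close to $z$, and integrate in $y$. The function
$X[\Phi_{\rm h}]$ is smooth, since $x$ enters only through a smooth kernel. By \eqref{tail},
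$X[\psi u]$ is therefore negligible for
\[
 \psi(x,y')=(1-\tilde\chi(x,y'))\int\chi(x,y)|y-y'|^{-1-\alpha}dy .
\]

We choose $\chi$ so that $Q$ does not contribute. Let $y=y_Q(x)$ be the side through $Q$, or the horizontal
line through $Q$ if $Q$ is a vertex. Take nonzero cutoffs $\vartheta_1,\vartheta_2\ge0$ in $y$, supported
in disjoint intervals near the ordinate of $z$. For $x$ near $x_\ell$ set
$\chi=\vartheta_1(y)-m(x)\vartheta_2(y)$, where the smooth function $m$ is fixed by $\psi(x,y_Q(x))=0$.
The ratio of the distances to $P$ and to $Q$ is strictly monotone along $\ell$, so $\psi(P)\ne0$.
By Step 1, the part of $X[\psi u]$ coming from a neighbourhood of $Q$ is negligible. By Step 2, the rest
is not. This contradiction completes the proof.
\end{proof}

We return to the control problem, and then to approximation.

\begin{corollary}\label{control}
Let $g,u_d\in C^\infty(\overline\Omega)$, and suppose that the constraints in \eqref{ocp} are inactive.
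This is the case if $q_1<0<q_2$ and $\gamma$ is large. Then the optimal $u$, $p$ and $q$ have local
H\"older exponent at least $\beta(z)$ at every $z\in\Omega$. If moreover $g+q_1>0$ and $u_d<0$ on
$\overline\Omega$, then
\[
 \reg(u,z)=\reg(p,z)=\reg(q,z)=\beta(z)\quad\text{for every }z\in\Omega .
\]
\end{corollary}

\begin{proof}
By comparison, $\|p\|_\infty$ is bounded independently of $\gamma$, which gives the statement about large
$\gamma$. Apply Theorem \ref{main} to $w=u+ip/\sqrt\gamma$ and to $-iw$. Under the sign condition,
$Lu=g+q\ge c>0$, so $u\ge cu_0$. Then $Lp=u-u_d\ge c'>0$, so $p\ge c'u_0$.
\end{proof}

\begin{corollary}\label{approx}
Let $u$ be as in Theorem \ref{main}(ii), and let $D\subset\Omega$ be an open set containing a point $z$
with $\beta(z)<\infty$. If $t>\beta(z)+1$, no sequence of polynomials $\pi_n$ of degree at most $n$
satisfies $\|u-\pi_n\|_{L^2(D)}=O(n^{-t})$.
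\end{corollary}

\begin{proof}
We may assume that $D$ is a square centred at $z$. Let $D'$ be a smaller concentric square. Orthonormal
Legendre polynomials are uniformly bounded on compact subintervals. Together with Bernstein's inequality,
this gives $\|\pi\|_{C^m(D')}\le C_mn^{m+1}\|\pi\|_{L^2(D)}$ for polynomials of degree at most $n$ and
real $m\ge0$. Summing over $\pi_{2^{j+1}}-\pi_{2^j}$, we would get $u\in C^m(D')$ for all $m<t-1$. This
contradicts $\reg(u,z)=\beta(z)$.
\end{proof}

\section{Illustrative examples}\label{s6}

In Examples 1--3, $u$ solves $Lu=f$ with $f$ smooth and positive on $\overline\Omega$.

\medskip\noindent
\textbf{Example 1.} By Theorem \ref{main}, $u\in C^\infty(\Omega)$ if and only if no chord ends at a
vertex. This means that the cone at each vertex lies in a quadrant, or equivalently that each vertex is a
corner of the smallest axis-parallel rectangle containing $\Omega$. So $u$ is smooth inside precisely on
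axis-parallel rectangles and on right triangles with axis-parallel legs. On the square $|x|+|y|<1$, it
fails to be smooth exactly on the two diagonals.

\medskip\noindent
\textbf{Example 2.} Let $\Omega=\{0<x+y<1,\ 0<y-x<\rho\}$, a rectangle with side ratio $\rho$ turned by
$45^\circ$. In the coordinates $(x+y,y-x)$, a path from a vertex is an ordinary billiard path of slope
$\pm1$. It unfolds to a diagonal line on the torus $\R^2/(2\mathbb Z\times2\rho\mathbb Z)$. If $\rho$ is
rational, the path reaches another vertex, and $u$ is smooth outside finitely many chords. If $\rho$ is
irrational, the path meets no further vertex and is dense by Kronecker's theorem. Then $u$ is $C^\infty$ on
no open subset of $\Omega$, although for each $t$ it is locally $C^t$ outside finitely many chords.

In the irrational case, Corollary \ref{approx} applies to every nonempty open $D\subset\Omega$. A method
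whose approximations are polynomial on one fixed open set thus converges at best algebraically in the
degree. This covers polynomial spectral methods, the $p$-version of the FE method, and the $hp$-version
with refinement confined to the elements touching the boundary.

\medskip\noindent
\textbf{Example 3.} Suppose that all sides are oblique. Let $I_{\rm v}$ and $I_{\rm h}$ be the continuous
involutions of $\partial\Omega$ that exchange the ends of vertical and of horizontal chords. If
$\mathcal T=I_{\rm h}I_{\rm v}$ has irrational rotation number, then again $u$ is $C^\infty$ on no open
subset of $\Omega$. To see this, start from the lowest vertex $z_0$, which is fixed by $I_{\rm h}$, and
apply $I_{\rm v}$ and $I_{\rm h}$ in turn. The resulting points $z_{2k}=\mathcal T^kz_0$ and
$z_{2k+1}=\mathcal T^{-k-1}z_0$ are distinct, so the sequence contains a last vertex. From there on it is an
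infinite path issuing from a vertex. It is dense by Denjoy's theorem, in the form that a piecewise linear
circle homeomorphism with irrational rotation number is conjugate to a rotation
\cite[Chapter VI]{Herman}.

\medskip\noindent
\textbf{Example 4.} On the rectangle of Example 2 with $\rho=\sqrt2$, consider \eqref{ocp} with
\[
 \kappa_1=\kappa_2=1,\qquad g=2,\qquad u_d=-1,\qquad q_1=-1,\qquad q_2=1,\qquad\gamma=2 .
\]
The domain lies in a unit disc, and $L(1-|z|^2)_+^s=2\Gamma(1+\alpha)$ in $B_1$ \cite{Getoor}. Hence
$u_0\le1/(2\Gamma(1+\alpha))<0.6$. By comparison, $0\le u\le1.8$ and $0\le p\le1.68<\gamma$, so the
constraints are inactive. By Corollary \ref{control}, for every $\alpha\in(0,2)$ the optimal state, costate
and control are $C^\infty$ on no open subset of $\Omega$, although all data are constant.

\end{document}
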